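# Starvation and the Exact Tails of Inferior Exposure under Randomized Adaptive Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kundu, Dey and Biswas (2026) proved that a fixed smooth randomized rule gives every treatment a positive limiting share of the patients. We determine the probability of departures from this limit. The count of a treatment behaves like a normal variable minus an independent, explicit delay, caused by a poor initial sample. The approximation has relative error tending to zero uniformly over the whole lower tail, for any number of treatments. For two treatments it covers both tails of the inferior count over its entire range. It applies to probit and logistic links and to normal, logistic and Laplace responses, among others. We also obtain the exact rate in the strong law, the exact asymptotics of every absolute moment about the target, and a second-order expansion of the expected exposure. For probit allocation with scale $c$, normal responses of variance $\sigma^2$ and $m$ initial patients per arm, the tails are polynomial with index $mc^2/\sigma^2$. The variance of the two-treatment count agrees with the central limit theorem if and only if $mc^2>\sigma^2$.

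## 1 Introduction

A clinical trial is run only once. Its patients experience the allocation that actually occurs, and a limiting proportion protects them only if large departures from it are rare. The tails of the allocation counts therefore matter as much as their limits.

Bandyopadhyay and Biswas (2001) proposed to assign treatment 0 with probability $G(\widehat\theta_{0,n}-\widehat\theta_{1,n})$, where $G$ is a symmetric distribution function and the $\widehat\theta_{j,n}$ are the current sample means. The main theorem of Kundu, Dey and Biswas (2026, Theorem 3.4 and Corollary 3.6) shows that the inferior count $N_{1,n}$ satisfies
$$
N_{1,n}/n\to\pi_1=G(\theta_1-\theta_0)\quad\text{a.s.},\qquad \mathbb E N_{1,n}^r\sim(n\pi_1)^r .
$$
They prove a corresponding result for several treatments. No rate is given.

Finer results come from the general theory of adaptive biased coins. Hu and Zhang (2004) obtained a law of the iterated logarithm and a central limit theorem. Recent work adds central limit theorems for rules driven by distributional scores (Baldi Antognini, Frieri and Zagoraiou, 2026) and Gaussian approximations for efficient multi-arm designs (Zhang, 2026). These theorems describe typical paths. They determine neither the small probabilities nor the moments of the counts.

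Atypical paths have been studied for bandit algorithms. Cesa-Bianchi et al. (2017) showed that Boltzmann exploration with fast cooling can abandon an arm that starts badly. Fan and Glynn (2021) showed that early underestimation produces polynomial regret tails for optimized algorithms, and identified the exponents; see also Panda and Agrawal (2026). Those algorithms aim at a vanishing inferior share, whereas here every share has a positive limit. This leads to our question.

*Under a fixed randomized rule, how likely is a departure of any given size from the limiting allocation?*

We answer it up to a factor $1+o(1)$. For two treatments with $m$ initial patients each, uniformly in $m\le l\le n-m$,
$$
\begin{aligned}
\mathbb P(N_{1,n}\ge l)&\sim\mathbb P\big(n\pi_1+\pi_0W_0+\tau\sqrt n\,Z\ge l\big),\\
\mathbb P(N_{1,n}\le l)&\sim\mathbb P\big(n\pi_1-\pi_1W_1+\tau\sqrt n\,Z\le l\big).
\end{aligned}\tag{1.1}
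$$
Here $\pi_0=1-\pi_1$, $Z$ is standard normal, and $\tau^2$ is the variance in the central limit theorem. The delay $W_j$ is independent of $Z$. It is exponential with the random rate $G(\bar X_{j,m}-\theta_{1-j})$, where $\bar X_{j,m}$ is the initial sample mean of arm $j$.

The contributions are the following. We prove (1.1) and its multi-treatment form, which join the central, moderate and extreme ranges in one statement. We find the exact rate of the almost sure convergence above. We then determine all absolute moments of $N_{j,n}-n\pi_j$ and expand its mean. In particular, the variance can be of order $n^{2-\kappa+o(1)}$ for any $\kappa\in(0,1)$, although the central limit theorem holds at scale $\sqrt n$. We know of no earlier results of this precision for these rules. The price is a smoothness and tail condition that the strong law does not need.

Several ideas are borrowed. A Gaussian part combined with one large jump is classical for heavy-tailed sums (Nagaev, 1979). Geometric waiting times with a random success probability appear in the analysis of Thompson sampling by Agrawal and Goyal (2012). The linearization in Lemma 3.3 is of the kind used by Hu and Zhang (2004).

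Section 2 fixes the model, Section 3 proves the main theorem, and Section 4 treats moments. Section 5 makes the results explicit for probit allocation. Section 6 concerns estimation, Section 7 compares the formulas with published simulations, and Section 8 concludes. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. The letter $C$ and the constants in $O(\cdot)$ are non-random, depend only on the model, and may change from line to line.

## 2 Preliminaries: Model and Notation

There are $k\ge2$ treatments, labelled 0 and 1 when $k=2$. Treatment $j$ has an i.i.d. response stream $X_{j,1},X_{j,2},\dots$ with mean $\theta_j$ and variance $\sigma_j^2$. The streams are independent, and ties among the means are allowed. Let $\bar X_{j,l}$ be the mean of the first $l$ entries of stream $j$.

Each treatment first receives $m\ge1$ patients. After $t\ge km$ patients, treatment $j$ has count $N_{j,t}$ and sample mean $\widehat\theta_{j,t}=\bar X_{j,N_{j,t}}$. Put $K=\binom k2$. Given the past, the next patient receives treatment $j$ with probability
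$$
p_{j,t}=p_j(\widehat\theta_t),\qquad p_j(u)=\frac1K\sum_{i\ne j}G(u_j-u_i).
$$
This is the rule of Kundu, Dey and Biswas (2026). The randomization device is independent of the streams, so the same probabilities apply conditionally on all the streams.

**Assumption 2.1 (Link).** The distribution function $G$ is symmetric about zero and three times continuously differentiable, with $0<G<1$. For some $a,\beta,B>0$,
$$
-\log G(-y)\sim ay^\beta\quad(y\to\infty),\qquad G'(y)\le B(1+|y|)^B\,G(y)\quad(y\in\mathbb R).
$$

**Assumption 2.2 (Responses).** Each $X_{j,1}$ has a finite moment generating function near zero. For some $b_j>0$ and $\alpha_j\ge1$,
$$
-\log\mathbb P(X_{j,1}\le-y)\sim b_jy^{\alpha_j}\quad(y\to\infty).
$$

Both assumptions are in force throughout. Probit links have $\beta=2$ and logistic links have $\beta=1$. Normal responses have $\alpha_j=2$, and logistic and Laplace responses have $\alpha_j=1$.

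Every $\widehat\theta_{j,t}$ converges almost surely to a finite limit, whether or not its count diverges. Hence $p_{j,t}$ has a positive limit, and the conditional Borel–Cantelli lemma shows that every count diverges. This is the argument of Kundu, Dey and Biswas (2026, Lemma 5.1).

Define
$$
\pi_j=p_j(\theta),\qquad D_{ji}=\partial_ip_j(\theta),\qquad \tau_j^2=\pi_j(1-\pi_j)+2\sum_i\frac{D_{ji}^2\sigma_i^2}{\pi_i}.
$$
The *delay* $W_j$ is a positive random variable with survival function
$$
H_j(t)=\mathbb E e^{-tQ_j},\qquad Q_j=q_j(\bar X_{j,m}),\qquad q_j(y)=\frac1K\sum_{i\ne j}G(y-\theta_i).
$$
Put $H=\sum_jH_j$. When treatment $i$ is starved of patients, the allocation rate of treatment $j$ will be seen to change by
$$
v_{ji}=G(\theta_i-\theta_j)/K\quad(i\ne j),\qquad v_{jj}=-\pi_j .
$$
For $k=2$ write $\Delta=\theta_0-\theta_1\ge0$. Then $v_{10}=\pi_0$, $v_{11}=-\pi_1$, and both $\tau_j^2$ equal
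$$
\tau^2=\pi_0\pi_1+2G'(\Delta)^2\big(\sigma_0^2/\pi_0+\sigma_1^2/\pi_1\big).
$$

A sequence is *negligible* if it is $O(\exp(-n^\epsilon))$ for some $\epsilon>0$. Events are negligible if their probabilities are. We write $f_n(x)\approx g_n(x)$ if
$$
|f_n(x)-g_n(x)|\le\epsilon_ng_n(x)+\epsilon_n'
$$
on the stated range of $x$, where $\epsilon_n\to0$, $\epsilon_n'$ is negligible, and neither depends on $x$.

**Lemma 2.3 (Tail of the delay).** *Let $\psi_j(t)=b_j(a^{-1}\log t)^{\alpha_j/\beta}$, and let $t\to\infty$.*

*(i) For fixed $l\ge1$ and $w\in\mathbb R$, the events*
$$
\{q_j(\bar X_{j,l}+w)\le1/t\}\quad\text{and}\quad\{q_j(\bar X_{j,s}+w)\le1/t\text{ for some }s\ge l\}
$$
*both have probability $\exp\{-(1+o(1))\,l\psi_j(t)\}$.*

*(ii) $-\log H_j(t)\sim m\psi_j(t)$. In particular, negligible sequences are $o(H_j(n))$.*

*(iii) $H_j(t)^{1+\delta}\le H_j((1+\delta)t)\le H_j(t)$ for all $t,\delta\ge0$. In particular, $H_j(t+O(t^{1-\epsilon}))\sim H_j(t)$ for each $\epsilon>0$.*

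*Proof.* We have $-\log q_j(w-y)\sim ay^\beta$. So $q_j(x+w)\le1/t$ means $x\le-y_t$, where $y_t\sim(a^{-1}\log t)^{1/\beta}$. The smaller event in (i) has probability at least $\mathbb P(X_{j,1}\le-y_t)^l$, which gives the lower bound.

For the upper bound, take $0<b<b_j$ and the convex function $f(x)=\exp\{lb(x^-)^{\alpha_j}\}$. Jensen's inequality gives
$$
\mathbb Ef(\bar X_{j,l})\le\big[\mathbb E\exp\{b(X_{j,1}^-)^{\alpha_j}\}\big]^l<\infty .
$$
The sample means form a reverse martingale. Doob's inequality therefore bounds the probability of the larger event by $\mathbb Ef(\bar X_{j,l})/f(-y_t)$. Let $b\uparrow b_j$.

Part (ii) follows from (i) by letting $\epsilon\downarrow0$ in
$$
e^{-1}\mathbb P(Q_j\le1/t)\le H_j(t)\le\mathbb P(Q_j\le t^{\epsilon-1})+\exp(-t^\epsilon).
$$
The inequalities in (iii) are Jensen's inequality and monotonicity. The last claim then follows from (ii). ∎

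## 3 Main Results for the Allocation Counts

The proofs rest on one structural fact. By symmetry of $G$,
$$
p_{i,t}+p_{j,t}\ge1/K\qquad(i\ne j).\tag{3.1}
$$
Thus two treatments cannot be starved together. The first lemma shows that a starved treatment has, most likely, received nobody since the initial sample.

**Lemma 3.1 (Probability of starvation).** *There is $\eta\in(0,1/4)$ such that, for every $j$,*
$$
\mathbb P(N_{j,t}\le t^\eta)\sim\mathbb P(N_{j,t}=m)\sim H_j(t)\qquad(t\to\infty).
$$

*Proof.* Choose $\eta\in(0,1/4)$ with $(m+1)(1-3\eta)^{\alpha_j/\beta}>m$ for all $j$. Fix $j$, and put
$$
l_0=\lceil t^\eta\rceil,\qquad s_0=km+4Kl_0,\qquad\delta=t^{-\eta/3}.
$$
Let $\mathbb P_X$ denote probability given the streams. In this proof negligibility refers to $t$.

*Step 1: the competitors are learned quickly.* Consider the events
$$
\begin{aligned}
\mathcal E_1&=\{|\bar X_{i,l}-\theta_i|\le\delta\text{ for all }i\ne j,\ l\ge l_0\},\\
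\mathcal E_2&=\{|\bar X_{j,m}|\le t^{\eta/(6B)}\},\\
\mathcal E_3&=\{N_{i,s_0}+N_{j,s_0}\ge2l_0\text{ for all }i\ne j\}.
\end{aligned}
$$
The first two have negligible complements by Bernstein's inequality. By (3.1) and the Azuma–Hoeffding inequality, $\mathbb P_X(\mathcal E_3^c)$ has a non-random negligible bound. On $\mathcal E_1\cap\mathcal E_3$,
$$
q_j(\widehat\theta_{j,s}-\delta)\le p_{j,s}\le q_j(\widehat\theta_{j,s}+\delta)\quad\text{whenever }s\ge s_0\text{ and }N_{j,s}\le l_0,\tag{3.2}
$$
because all other counts are then at least $l_0$. On $\mathcal E_2$, the bound on $G'/G$ gives
$$
q_j(\bar X_{j,m}\pm\delta)=Q_j\{1+O(t^{-\eta/6})\}.\tag{3.3}
$$

*Step 2: upper bound.* Let $t'=t-\lceil t^{1-\eta}\rceil$. On $\mathcal E_1\cap\mathcal E_2$, (3.2) and (3.3) yield
$$
\mathbb P_X(\mathcal E_3,\ N_{j,t'}=m)\le\exp\{-(t-Ct^{1-\eta/6})Q_j\}.
$$
Hence $\mathbb P(N_{j,t'}=m)\le(1+o(1))H_j(t)$ by Lemma 2.3.

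Let $\mathcal E_4$ be the event that $q_j(\bar X_{j,l}-1)>t^{3\eta-1}$ for all $l>m$. Lemma 2.3 and the choice of $\eta$ give $\mathbb P(\mathcal E_4^c)=o(H_j(t))$. On $\mathcal E_1\cap\mathcal E_3\cap\mathcal E_4$, every stage $s\ge t'$ with $m<N_{j,s}\le l_0$ has $p_{j,s}\ge t^{3\eta-1}$. Comparison with independent trials under $\mathbb P_X$ gives
$$
\mathbb P(\mathcal E_1\cap\mathcal E_3\cap\mathcal E_4,\ N_{j,t'}>m,\ N_{j,t}\le t^\eta)\le\mathbb P\{\mathrm{Bin}(t-t',t^{3\eta-1})\le t^\eta\}.
$$
This is negligible, since the binomial mean is at least $t^{2\eta}$. Therefore $\mathbb P(N_{j,t}\le t^\eta)\le(1+o(1))H_j(t)$.

*Step 3: lower bound.* Fix $w>0$, and let $\mathcal A_w$ be the event that $\bar X_{i,l}\ge\theta_i-w$ for all $i\ne j$ and $l\ge1$. It is independent of $Q_j$. By the strong law, $\mathbb P(\mathcal A_w)\to1$ as $w\to\infty$.

Work on $\mathcal A_w\cap\mathcal E_1\cap\mathcal E_2\cap\{Q_j\le t^{-1/2}\}$. As long as $N_{j,s}=m$, we have $p_{j,s}\le q_j(\bar X_{j,m}+w)$. This is at most $t^{-1/3}$ for large $t$, because $\log q_j(y+w)\sim\log q_j(y)$ as $y\to-\infty$. As $s_0t^{-1/3}\to0$, it follows that $\mathbb P_X(\mathcal E_3,\ N_{j,s_0}=m)\ge1-o(1)$. Now (3.2) and (3.3) give
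$$
\mathbb P_X(N_{j,t}=m)\ge(1-o(1))\{1-q_j(\bar X_{j,m}+\delta)\}^t\ge(1-o(1))\,e^{-(t+Ct^{1-\eta/6})Q_j},
$$
with a non-random $o(1)$. The events $\mathcal E_1^c$, $\mathcal E_2^c$ and $\{Q_j>t^{-1/2}\}$ contribute negligibly to the expectation of the right side. Hence $\liminf_t\mathbb P(N_{j,t}=m)/H_j(t)\ge\mathbb P(\mathcal A_w)$. Let $w\to\infty$. ∎

From now on $n$ is large, and
$$
\gamma=\eta/5,\quad L=\lceil n^\gamma\rceil,\quad t_0=\lceil n^{1/4}\rceil,\quad\lambda_s=(s\vee n)^{\gamma/4},\quad\lambda=\lambda_n\le n^{1/80}.
$$
Let $T$ be the first time at which every count is at least $L$. Let $J$ be the treatment assigned at time $T$, that is, the last one to reach $L$. Both depend on $n$. Put $S_{j,t}=N_{j,t}(\widehat\theta_{j,t}-\theta_j)$.

**Lemma 3.2 (The two phases of the trial).** *There is an event $\Omega_n$ with negligible complement on which the following hold for all $j$.*

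*(a) For $t\ge km$, $|S_{j,t}|\le\lambda_t\sqrt t$ and*
$$
|N_{j,t}-t\pi_j-v_{jJ}(T\wedge t)|\le C(L+\lambda_t\sqrt t).
$$

*(b) For $4KL\le t<T$, $\ |p_{j,t}-\pi_j-v_{jJ}|\le p_{J,t}+C\lambda_t/\sqrt t$.*

*(c) For $t\ge T$, $|\widehat\theta_{j,t}-\theta_j|\le1/\lambda$. For $s\ge1$,*
$$
|\widehat\theta_{j,T+s}-\theta_j|\le C\lambda_s/\sqrt s,\qquad|N_{j,T+s}-N_{j,T}-s\pi_j|\le C\lambda_s\sqrt s .
$$

*Moreover,*
$$
\mathbb P(T>t,\ J=j)\approx H_j(t)\qquad(t\ge t_0),\tag{3.4}
$$
$$
\mathbb E(p_{J,n};\,T>n)=o(H(n)).\tag{3.5}
$$

*Proof.* The process $M_{j,t}=N_{j,t}-m-\sum_{s=km}^{t-1}p_{j,s}$ is a martingale with increments bounded by one. Let $\Omega_n$ be the event that, for all $j$, $s\ge1$ and $t\ge km$,
$$
|\bar X_{j,s}-\theta_j|\le\lambda_s/\sqrt s,\qquad|M_{j,t}|\le\lambda_t\sqrt t,\qquad|M_{j,T+s}-M_{j,T}|\le\lambda_s\sqrt s .
$$
The inequalities of Bernstein and Azuma–Hoeffding give $\mathbb P(\Omega_n^c)\le C\sum_se^{-\lambda_s/C}$, which is negligible. Work on $\Omega_n$. The bound on $S_{j,t}$ is immediate. Note that $\lambda_s/\sqrt s$ decreases in $s$ and is at most $1/\lambda$ for $s\ge L$.

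*Step 1: before $T$.* By (3.1), for $t\ge4KL$ and $j\ne J$,
$$
N_{j,t}+N_{J,t}\ge(t-km)/K-2t/\lambda\ge t/(2K).
$$
Since $N_{J,t}\le L$ up to time $T$, it follows that
$$
N_{j,t}\ge t/(4K)\ge L\qquad(j\ne J,\ 4KL\le t\le T).\tag{3.6}
$$
For these $j$ and $t$ we thus have $|\widehat\theta_{j,t}-\theta_j|\le C\lambda_t/\sqrt t$. Compare
$$
Kp_{j,t}=1-G(\widehat\theta_{J,t}-\widehat\theta_{j,t})+\sum_{i\ne j,J}G(\widehat\theta_{j,t}-\widehat\theta_{i,t}),\qquad K(\pi_j+v_{jJ})=1+\sum_{i\ne j,J}G(\theta_j-\theta_i).
$$
As $G(\widehat\theta_{J,t}-\widehat\theta_{j,t})\le Kp_{J,t}$, this proves (b) for $j\ne J$. For $j=J$ it is trivial. Also $\sum_{s<t}p_{J,s}\le L+\lambda_t\sqrt t$ for $t\le T$. Summing (b) therefore gives (a) for $t\le T$.

*Step 2: after $T$.* All counts are now at least $L$. So $|\widehat\theta_{j,t}-\theta_j|\le1/\lambda$, and hence $p_{j,t}\ge3\pi_j/4$. For $s\ge L$ this gives $N_{j,T+s}\ge3\pi_js/4-s/\lambda\ge\pi_js/2$. For $s<L$ the last bound holds because $N_{j,T}\ge L$. The estimate for $\widehat\theta_{j,T+s}$ follows. Summing $|p_{j,T+s}-\pi_j|\le C\lambda_s/\sqrt s$ proves the rest of (c), and with it (a) for $t>T$.

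*Step 3: the law of $(T,J)$.* By (3.6), for integers $t\ge t_0$ the events $\{T>t,J=j\}$ and $\{N_{j,t}<L\}$ agree on $\Omega_n$. Since $m<L\le t^\eta$, Lemma 3.1 gives (3.4). Lemma 2.3(iii) covers non-integer $t$. Finally,
$$
\mathbb E(p_{j,n};\,N_{j,n}=m)=\mathbb P(N_{j,n}=m)-\mathbb P(N_{j,n+1}=m).
$$
Hence $\mathbb E(p_{j,n};N_{j,n}<L)\le\mathbb P(N_{j,n}<L)-\mathbb P(N_{j,n+1}=m)=o(H_j(n))$, which gives (3.5). ∎

The remaining fluctuation will be approximated by a sum that is exactly independent of $(T,J)$. We need the following form of Cramér's theorem, which is a special case of Fan, Grama and Liu (2013, Theorems 2.1 and 2.2).

**Proposition (Cramér's theorem under Bernstein's condition).** *Let $\omega_1,\dots,\omega_n$ be independent and centred, with $\sum_u\mathbb E\omega_u^2=1$. Suppose that $|\mathbb E\omega_u^r|\le\frac12r!\,\epsilon^{r-2}\mathbb E\omega_u^2$ for all $u$ and all integers $r\ge3$, where $0<\epsilon\le1/2$. There are absolute constants $c_0,C_0>0$ such that*
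$$
\left|\log\frac{\mathbb P(\sum_u\omega_u>z)}{\bar\Phi(z)}\right|\le C_0\{z^3\epsilon+(1+z)\epsilon|\log\epsilon|\}\qquad(0\le z\le c_0/\epsilon).
$$

**Lemma 3.3 (An independent Gaussian component).** *For each $n$, the trial can be constructed together with centred variables $(Y_j,R_j)_j$, jointly independent of $(T,J)$, with the following properties.*

*(a) Outside a negligible event, $|Y_j|\le\lambda\sqrt n$, $|R_j|\le\lambda\sqrt n$, and*
$$
|N_{j,n}-n\pi_j-v_{jJ}(T\wedge n)-Y_j|\le n^{-1/10}(\sqrt n+T\wedge n).\tag{3.7}
$$
*If in addition $T\le t_0$, then $|S_{j,n}-R_j|\le n^{2/5}$.*

*(b) $\mathbb P(\pm Y_j>z\tau_j\sqrt n)\approx\bar\Phi(z)$ for $z\in\mathbb R$. All absolute moments of $Y_j/(\tau_j\sqrt n)$ converge to those of $Z$.*

*(c) $\mathbb ER_iR_j=n\pi_j\sigma_j^2\mathbf 1\{i=j\}$ and $\mathbb ER_jY_j=(n-1)\sigma_j^2D_{jj}$.*

*Proof.* *Step 1: construction.* Run the trial until $T$. Then take fresh, mutually independent variables $U_u$ and $\xi_{j,u}$, $u\ge1$, where $U_u$ is uniform on $[0,1]$ and $\xi_{j,u}$ has the law of $X_{j,1}-\theta_j$. Divide $[0,1]$ into consecutive intervals of lengths $p_{j,T+u-1}$, and let $I_{j,u}$ indicate that $U_u$ falls in interval $j$. In that case patient $T+u$ receives treatment $j$ and responds with $\theta_j+\xi_{j,u}$. Since $T$ is a stopping time, the trial has its original law.

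Define $I^*_{j,u}$ from the same $U_u$, using the lengths $\pi_j$. Set
$$
R_{j,s}=\sum_{u\le s}I^*_{j,u}\xi_{j,u},\qquad R_j=R_{j,n},\qquad Y_j=\sum_{u=1}^n(I^*_{j,u}-\pi_j)+\sum_{s=1}^{n-1}\sum_i\frac{D_{ji}R_{i,s}}{\pi_is}.
$$
These depend only on the fresh variables.

*Step 2: proof of (b) and (c).* With $h_u=\sum_{s=u}^{n-1}1/s$,
$$
Y_j=\sum_{u=1}^n\Big\{I^*_{j,u}-\pi_j+h_u\sum_i\frac{D_{ji}}{\pi_i}I^*_{i,u}\xi_{i,u}\Big\}.
$$
The summands are independent. We have $\sum_uh_u=n-1$ and $\sum_uh_u^2=\sum_{s<n}(2s-1)/s$. This gives (c), and also $\operatorname{Var}Y_j=n\tau_j^2+O(\log n)$.

Each summand has variance at least $\pi_j(1-\pi_j)$ and $r$th absolute moment at most $r!(C\log n)^r$. The Proposition therefore applies to $\pm Y_j$, after standardization, with $\epsilon=C(\log n)^3/\sqrt n$. It gives relative error $o(1)$ in (b) for $0\le z\le n^{1/7}$. For larger $z$ both sides are negligible. For $z<0$ it suffices to use the central limit theorem just obtained. Rosenthal's inequality bounds every moment of $Y_j/\sqrt n$, so the moments converge.

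*Step 3: the coupling error.* Consider the martingale differences
$$
\zeta_{j,u}=I_{j,u}-I^*_{j,u}-(p_{j,T+u-1}-\pi_j),\qquad\zeta'_{j,u}=(I_{j,u}-I^*_{j,u})\xi_{j,u}.
$$
Multiply them by the predictable indicator that $\max_i|p_{i,T+u-1}-\pi_i|\le C\lambda/\sqrt u$. By Lemma 3.2(c), for suitable $C$ this changes nothing on $\Omega_n$ when $u\le n$.

When the indicator is one, $I_{j,u}\ne I^*_{j,u}$ has conditional probability $O(\lambda/\sqrt u)$. So each modified difference has conditional moment generating function at most $\exp(Cx^2\lambda/\sqrt u)$ at arguments $|x|\le x_0$, for some $x_0>0$. Take $x=\pm x_0s^{-1/4}$. The sum of the first $s$ modified differences then exceeds $\lambda^2s^{1/4}$ in modulus with probability at most $2\exp(C\lambda-x_0\lambda^2)$.

Combining this with the inequalities of Bernstein and Azuma–Hoeffding and with (b), we see the following. Outside a negligible event, $\Omega_n$ holds, $|Y_j|\le\lambda\sqrt n$, and for all $j$ and $1\le s\le n$,
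$$
\Big|\sum_{u\le s}\zeta_{j,u}\Big|,\ \Big|\sum_{u\le s}\zeta'_{j,u}\Big|\le\lambda^2s^{1/4},\qquad|R_{j,s}|,\ |R_{j,n}-R_{j,n-s}|,\ |M_{j,n+s}-M_{j,n}|\le\lambda\sqrt s .
$$
We assume all this from now on.

*Step 4: linearization.* If $T>n^{2/3}$, the left side of (3.7) is $O(\lambda\sqrt n)$ by Lemma 3.2(a), while the right side is at least $n^{17/30}$. So assume $T\le n^{2/3}$. Then, for $s\le n$,
$$
S_{i,T+s}=S_{i,T}+R_{i,s}+\sum_{u\le s}\zeta'_{i,u}=R_{i,s}+O(\lambda^2n^{1/3}).
$$
Taking $s=n-T$ proves the claim about $S_{j,n}$.

For $n^{2/3}\le s\le n$, Lemma 3.2(c) gives
$$
\pi_is(\widehat\theta_{i,T+s}-\theta_i)=S_{i,T+s}-(N_{i,T+s}-\pi_is)(\widehat\theta_{i,T+s}-\theta_i)=R_{i,s}+O(\lambda^2n^{1/3}),
$$
since the product is $O\{(T+\lambda\sqrt s)\lambda/\sqrt s\}$. The same conclusion holds for $s<n^{2/3}$, where the left side and $R_{i,s}$ are both $O(\lambda n^{1/3})$. Taylor's formula, whose remainder is $O(\lambda^2/s)$, now yields
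$$
p_{j,T+s}-\pi_j=\sum_i\frac{D_{ji}R_{i,s}}{\pi_is}+O(\lambda^2n^{1/3}/s)\qquad(1\le s\le n).
$$
Sum the identity $I_{j,u}-\pi_j=(I^*_{j,u}-\pi_j)+(p_{j,T+u-1}-\pi_j)+\zeta_{j,u}$ over $u\le n$ to get
$$
N_{j,T+n}-N_{j,T}=n\pi_j+Y_j+O(\lambda^2n^{1/3}\log n).
$$
Lemma 3.2(a) gives $N_{j,T}=T(\pi_j+v_{jJ})+O(\lambda n^{1/3})$. Lemma 3.2(c) and the bound on $M_{j,n+T}-M_{j,n}$ give $N_{j,T+n}-N_{j,n}=T\pi_j+O(\lambda n^{1/3})$. These three relations prove (3.7), because $\lambda^2n^{1/3}\log n=o(n^{2/5})$. ∎

**Theorem 3.4 (Uniform tail approximation).** *Suppose Assumptions 2.1 and 2.2 hold. Let $Z$ be standard normal and independent of $W_j$. For every $k\ge2$ and every treatment $j$,*
$$
\max_{m\le l\le n}\left|\frac{\mathbb P(N_{j,n}\le l)}{\mathbb P\{\pi_j(n-W_j)+\tau_j\sqrt n\,Z\le l\}}-1\right|\longrightarrow0 .
$$
*In particular, (1.1) holds when $k=2$.*

*Proof.* Put $\Lambda=n\pi_j-N_{j,n}$ and $F_n(x)=\mathbb P(\pi_jW_j+\tau_j\sqrt nZ\ge x)$. We show that $\mathbb P(\Lambda\ge x)\sim F_n(x)$ uniformly in $x\le n\pi_j-m$. On this range $F_n(x)\ge H_j(n)/2$, so negligible terms may be dropped.

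*Step 1: comparison variables.* For variables with values in $[-\infty,\infty)$, write $A\simeq A'$ if $\mathbb P(A>x)\approx\mathbb P(A'>x)$ for $x\in\mathbb R$. Taking left limits gives the same relation with $\ge$ in place of $>$. The relation is preserved under sums of independent variables, as one sees by conditioning on one summand at a time.

Let $\delta=n^{-1/10}$, $W'=W_j\mathbf 1\{W_j>t_0\}$ and $V^+=T\mathbf 1\{T>t_0,J=j\}$. Let $V^-$ equal $V^+$, except that $V^-=-\infty$ on $\{T>t_0,J\ne j\}$. By (3.4), $\mathbb P(T>t_0)\to0$ and $V^\pm\simeq W'$.

Next, $H_j(t(1+O(\delta)))\approx H_j(t)$ for $t\ge0$. Indeed, by Lemma 2.3(iii) the ratio tends to one when the larger of the two values exceeds $\exp(-n^{1/20})$. Otherwise both are negligible. Hence $(\pi_j\pm\delta)V^\pm\simeq\pi_jW'$.

Similarly $\bar\Phi(z+O(\delta))\approx\bar\Phi(z)$. The normal hazard rate is at most $1+z^+$, which settles $z\le n^{1/20}$, and both values are negligible beyond that point. With Lemma 3.3(b), this gives $-Y_j\pm2n^{2/5}\simeq\tau_j\sqrt nZ$. Since $0\le W_j-W'\le t_0$, it also gives $\pi_jW'+\tau_j\sqrt nZ\simeq\pi_jW_j+\tau_j\sqrt nZ$. By independence,
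$$
\mathbb P\{(\pi_j\pm\delta)V^\pm-Y_j\pm2n^{2/5}\ge x\}\approx F_n(x)\qquad(x\in\mathbb R).\tag{3.8}
$$

*Step 2: upper bound.* Use (3.7), together with $v_{ji}>\delta$ for $i\ne j$ and $t_0=o(n^{2/5})$. Outside a negligible event,
$$
(\pi_j-\delta)(V^-\wedge n)-Y_j-2n^{2/5}\le\Lambda\le(\pi_j+\delta)V^+-Y_j+2n^{2/5}.\tag{3.9}
$$
The right inequality and (3.8) give the upper bound.

*Step 3: lower bound.* If $V^->n$ and $|Y_j|\le\lambda\sqrt n$, the left side of (3.9) is at least $n\pi_j-2n^{9/10}$. For $x\le n\pi_j-2n^{9/10}$, the truncation at $n$ therefore does not affect whether that side reaches $x$. In this range (3.8) gives the lower bound.

For $n\pi_j-2n^{9/10}<x\le n\pi_j-m$, Lemma 3.1 gives $\mathbb P(\Lambda\ge x)\ge\mathbb P(N_{j,n}=m)\sim H_j(n)$. On the other hand,
$$
F_n(x)\le H_j(n-3n^{9/10}/\pi_j)+\bar\Phi(n^{2/5}/\tau_j)\sim H_j(n).
$$
This completes the lower bound. For (1.1), apply the result to both arms and use $N_{0,n}+N_{1,n}=n$. ∎

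Applied to a unique best treatment, the theorem gives the whole upper tail of the total inferior exposure, for any $k$.

**Corollary 3.5 (Exact rate in the strong law).** *For $0<\varepsilon<\pi_j$,*
$$
\mathbb P\Big(\inf_{t\ge n}\frac{N_{j,t}}t\le\pi_j-\varepsilon\Big)\sim\mathbb P\Big(\frac{N_{j,n}}n\le\pi_j-\varepsilon\Big)\sim H_j(\varepsilon n/\pi_j).
$$
*For $k=2$ and $0<\varepsilon<\pi_1$,*
$$
\mathbb P\Big(\sup_{t\ge n}\Big|\frac{N_{1,t}}t-\pi_1\Big|\ge\varepsilon\Big)\sim H_0(\varepsilon n/\pi_0)+H_1(\varepsilon n/\pi_1).
$$

*Proof.* On $\Omega_n$, uniformly in $t\ge n$,
$$
N_{j,t}/t=\pi_j+v_{jJ}(T\wedge t)/t+O(n^{-2/5}).
$$
The ratio $(T\wedge t)/t$ is largest at $t=n$, and $v_{jJ}<0$ only if $J=j$. So, on $\Omega_n$, both events in the first claim lie between the events $\{J=j,\ T>\varepsilon n/\pi_j\pm Cn^{3/5}\}$. Apply (3.4) and Lemma 2.3(iii). These events are disjoint for different $j$, which gives the second claim. ∎

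**Remark 3.6 (The rate is never exponential).** By Lemma 2.3(ii), the logarithm of each of these probabilities is of the order of a power of $\log n$. With normal responses the decay is polynomial for a probit link and of lognormal type for a logistic link. With Laplace responses and a probit link it is slower than every power of $n$.

## 4 Moments of the Allocation Counts

**Theorem 4.1 (All absolute moments).** *For every $r>0$ and every $j$,*
$$
\mathbb E|N_{j,n}-n\pi_j|^r\sim n^{r/2}\tau_j^r\,\mathbb E|Z|^r+\sum_i|v_{ji}|^r\,\mathbb E(W_i\wedge n)^r .
$$
*For $r=2$ the right side is also asymptotic to $\operatorname{Var}N_{j,n}$.*

*Proof.* Call the right side $\rho_n$, and let
$$
\widetilde Y=Y_j\mathbf 1\{T\le t_0\}+v_{jJ}(T\wedge n)\mathbf 1\{T>t_0\}.
$$
Integrating (3.4) gives
$$
\mathbb E\{(T\wedge n)^r;\,T>t_0,J=i\}=(1+o(1))\,\mathbb E(W_i\wedge n)^r+O(t_0^r).
$$
By Lemma 3.3(b) and independence, $\mathbb E|\widetilde Y|^r\sim\rho_n$. As no $v_{ji}$ vanishes, $\mathbb E(T\wedge n)^r/\rho_n$ is bounded.

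The difference $|N_{j,n}-n\pi_j-\widetilde Y|$ never exceeds $2n+|Y_j|$. Outside a negligible event it is at most
$$
t_0+|Y_j|\mathbf 1\{T>t_0\}+n^{-1/10}(\sqrt n+T\wedge n).
$$
Its $r$th moment is therefore $o(\rho_n)$. Minkowski's inequality, or subadditivity if $r<1$, proves the first claim. For $r=2$, $Y_j$ is centred and independent of $T$, so the Cauchy–Schwarz inequality gives $(\mathbb E\widetilde Y)^2\le C\rho_n\mathbb P(T>t_0)=o(\rho_n)$. The claim about the variance follows. ∎

The mean has a further, logarithmic term. It comes from the curvature of the rule and from the bias of adaptive sample means. Bias approximations of this kind go back to Coad and Woodroofe (1998).

**Theorem 4.2 (Expected exposure).** *Let*
$$
\mu_j=\sum_i\frac{\sigma_i^2}{\pi_i}\Big\{\frac12\partial_i^2p_j(\theta)-\frac{D_{ji}D_{ii}}{\pi_i}\Big\}.
$$
*Then*
$$
\mathbb EN_{j,n}=n\pi_j+\mu_j\log n+\sum_iv_{ji}\,\mathbb E(W_i\wedge n)+o\Big(\log n+\sum_i\mathbb E(W_i\wedge n)\Big).
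$$

*Proof.* Put $g=p_{j,n}-\pi_j$. Since $\sum_{t<n}H_i(t)=\mathbb E(W_i\wedge n)+O(1)$, the result follows by summation from
$$
\mathbb Eg=\mu_j/n+\sum_iv_{ji}H_i(n)+o\{n^{-1}+H(n)\}.\tag{4.1}
$$
The process $(S_{i,t})_{t\ge km}$ is a centred martingale with $\mathbb ES_{i,t}^2\le Ct$. All variables below have polynomially bounded second moments, so negligible events can be ignored.

*Step 1: an error bound.* Let
$$
e_n=\lambda^2\Big\{\frac{\log n}n\max_{t_0\le t\le n}\sqrt t\,H(t)+n^{-2/5}H(n/2)\Big\}.
$$
By Lemma 2.3(ii), $-\log H(t)/\log t$ has a limit $\kappa\in[0,\infty]$. If $\kappa\ge3/4$, then $e_n\le n^{1/40-17/16+o(1)}$. If $\kappa<3/4$, then $e_n\le n^{1/40-1/4-\kappa+o(1)}$. In both cases $e_n=o\{n^{-1}+H(n)\}$.

*Step 2: large $T$.* Lemma 3.2(b), (3.4) and (3.5) give
$$
\mathbb E(g;\,T>n)=\sum_iv_{ji}H_i(n)+o(H(n)).
$$
The event $\{n-n^{9/10}<T\le n\}$ has probability $o(H(n))$, by (3.4) and Lemma 2.3(iii).

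*Step 3: intermediate $T$.* Let $\mathcal B=\{t_0<T\le n-n^{9/10}\}$. On $\mathcal B\cap\Omega_n$, Lemma 3.2(c) and Taylor's formula give
$$
g=\sum_i\frac{D_{ji}S_{i,n}}{N_{i,T}+(n-T)\pi_i}+O\Big(\frac{\lambda^2}{n-T}\Big).
$$
The denominators and $\mathcal B$ are known at time $T$. Optional stopping therefore replaces $S_{i,n}$ by $S_{i,T}=O(\lambda\sqrt T)$ in the expectation. Up to a negligible term,
$$
|\mathbb E(g;\mathcal B)|\le C\lambda^2\,\mathbb E\{\sqrt T/(n-T);\mathcal B\}\le Ce_n .
$$
The last step applies (3.4) on dyadic subintervals of $(t_0,n/2]$, and separately to $\{T>n/2\}$.

*Step 4: small $T$.* On $\{T\le t_0\}$, Lemma 3.3(a) gives $N_{i,n}=n\pi_i+Y_i+O(n^{2/5})$ and $S_{i,n}=R_i+O(n^{2/5})$. Expanding $S_{i,n}/N_{i,n}$, and then $p_j$ to second order,
$$
g=\sum_iD_{ji}\Big\{\frac{S_{i,n}}{n\pi_i}-\frac{R_iY_i}{n^2\pi_i^2}\Big\}+\frac12\sum_{i,i'}\partial_i\partial_{i'}p_j(\theta)\frac{R_iR_{i'}}{n^2\pi_i\pi_{i'}}+O(\lambda n^{-11/10}).
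$$
By the martingale property,
$$
\mathbb E(S_{i,n};T\le t_0)=\mathbb E(S_{i,t_0};T\le t_0)=-\mathbb E(S_{i,t_0};T>t_0)=O(ne_n).
$$
The terms in $R$ and $Y$ are independent of $T$. Lemma 3.3(c) thus gives $\mathbb E(g;T\le t_0)=\mu_j/n+o(1/n)+O(e_n)$. Adding the contributions proves (4.1). ∎

**Remark 4.3 (A probability floor removes the delay).** Replace $G$ by $\varrho+(1-2\varrho)G$ with $0<\varrho<1/2$. Then $p_{j,t}\ge2\varrho/k$, so $\{T>t_0\}$ is negligible. Lemma 3.2(a)–(c) and Lemma 3.3 use only the symmetry, positivity and smoothness of the link, and they remain valid. Hence every absolute moment of $(N_{j,n}-n\pi_j)/(\tau_j\sqrt n)$ converges to that of $Z$, with $\pi_j$ and $\tau_j$ computed for the new link.

## 5 Probit Allocation with Normal Responses

In this section $G(x)=\Phi(x/c)$ and the responses are normal. Put
$$
\kappa_j=mc^2/\sigma_j^2,\qquad d_j=\big(\theta_j-\min_{i\ne j}\theta_i\big)/c .
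$$
Let $\nu_j$ be the number of indices $i\ne j$ that attain this minimum. The symbol $\pi$ without a subscript is the usual constant.

**Proposition 5.1 (Explicit delay tail).** *As $t\to\infty$,*
$$
H_j(t)\sim\frac{\Gamma(1+\kappa_j)}{\sqrt{\kappa_j}}\Big(\frac K{\nu_jt}\Big)^{\kappa_j}(4\pi\log t)^{(\kappa_j-1)/2}\exp\Big\{-\kappa_jd_j\sqrt{2\log t}-\frac{\kappa_jd_j^2}2\Big\}.
$$
*In particular, $H_j$ is regularly varying with index $-\kappa_j$.*

*Proof.* Let $\theta_*=\min_{i\ne j}\theta_i$, $Q^*=\Phi\{(\bar X_{j,m}-\theta_*)/c\}$ and $z=\bar\Phi^{-1}(1/t)$. Then
$$
\mathbb P(Q^*\le1/t)=\bar\Phi\{\sqrt{\kappa_j}(z+d_j)\}.
$$
Mills' ratio gives $z=\sqrt{2\log t}+o(1)$ and $e^{-z^2/2}\sim\sqrt{4\pi\log t}/t$. A second use of Mills' ratio shows that this probability is asymptotic to the stated expression without the factor $\Gamma(1+\kappa_j)(K/\nu_j)^{\kappa_j}$.

As $y\to-\infty$, $q_j(y)\sim(\nu_j/K)\Phi\{(y-\theta_*)/c\}$. Regular variation then gives $\mathbb P(Q_j\le1/t)\sim(K/\nu_j)^{\kappa_j}\mathbb P(Q^*\le1/t)$.

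Finally we use Karamata's theorem (Feller, 1971, Section XIII.5). If the distribution function of $Q\ge0$ is regularly varying at zero with index $\kappa$, then $\mathbb Ee^{-tQ}\sim\Gamma(1+\kappa)\mathbb P(Q\le1/t)$. ∎

**Corollary 5.2 (The moment threshold).** *For every $r>0$,*
$$
\mathbb E|N_{j,n}-n\pi_j|^r\sim n^{r/2}\tau_j^r\,\mathbb E|Z|^r+\sum_{i:\,\kappa_i<r}\frac r{r-\kappa_i}|v_{ji}|^r\,n^rH_i(n).
$$
*Thus $n^{-r/2}\mathbb E|N_{j,n}-n\pi_j|^r$ tends to the Gaussian value if $r<2\min_i\kappa_i$, and to infinity if $r>2\min_i\kappa_i$.*

*Proof.* We have $\mathbb E(W_i\wedge n)^r=\int_0^nrt^{r-1}H_i(t)\,dt$. By regular variation, this is asymptotic to $rn^rH_i(n)/(r-\kappa_i)$ if $\kappa_i<r$, and is $n^{o(1)}$ otherwise. Apply Theorem 4.1. ∎

**Corollary 5.3 (Variance regimes for two treatments).** *Let $k=2$, $\sigma_0=\sigma_1=\sigma$, $\kappa=mc^2/\sigma^2$ and $d=\Delta/c$. Then*
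$$
\operatorname{Var}N_{1,n}\sim
\begin{cases}
n\tau^2,&\kappa>1,\\[2pt]
n(\tau^2+1),&\kappa=1,\ \Delta=0,\\[2pt]
2\pi_1^2\,n\exp\{d\sqrt{2\log n}-d^2/2\},&\kappa=1,\ \Delta>0,\\[2pt]
\dfrac{2n^2}{2-\kappa}\{\pi_0^2H_0(n)+\pi_1^2H_1(n)\}=n^{2-\kappa+o(1)},&\kappa<1.
\end{cases}
$$

*Proof.* Take $r=2$ in Theorem 4.1 and Corollary 5.2. Here $K=\nu_j=1$, $d_0=d$ and $d_1=-d$. For $\kappa=1$, Proposition 5.1 reads $H_j(n)\sim n^{-1}\exp\{-d_j\sqrt{2\log n}-d^2/2\}$. ∎

**Remark 5.4 (The mean has the same threshold).** In this setting Theorem 4.2 gives $\mathbb EN_{1,n}=n\pi_1+\mu_1\log n+o(\log n)$ when $\kappa>1$. When $\kappa<1$ and $\Delta>0$, we have $H_0=o(H_1)$, and
$$
\mathbb EN_{1,n}-n\pi_1\sim-\frac{\pi_1\,nH_1(n)}{1-\kappa}=-n^{1-\kappa+o(1)} .
$$

## 6 Inference after Adaptive Allocation

Starvation also governs large errors in the estimated effect. We return to general links and responses, with $k=2$ and $\widehat\Delta_n=\widehat\theta_{0,n}-\widehat\theta_{1,n}$.

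**Proposition 6.1 (Large estimation errors).** *For every $\varepsilon>0$,*
$$
\mathbb P(|\widehat\Delta_n-\Delta|>\varepsilon)\sim H_0(n)+H_1(n).
$$
*If $\liminf_nnH(n)>0$, then $n\,\mathbb E(\widehat\Delta_n-\Delta)^2\to\infty$.*

*Proof.* On $\Omega_n\cap\{T\le n\}$ the error is at most $2/\lambda$, by Lemma 3.2(c). If the error is at most $\varepsilon$, both allocation probabilities are at least $G(-\Delta-\varepsilon)>0$. So (3.5) gives $\mathbb P(T>n,\ |\widehat\Delta_n-\Delta|\le\varepsilon)=o(H(n))$. The first claim now follows from $\mathbb P(T>n)\sim H(n)$. It implies that $\liminf_nn\,\mathbb E(\widehat\Delta_n-\Delta)^2\ge\varepsilon^2\liminf_nnH(n)$ for every $\varepsilon$, which is the second claim. ∎

In the setting of Corollary 5.3, the scaled mean squared error therefore diverges whenever $mc^2\le\sigma^2$. This does not conflict with the asymptotic normality of $\widehat\Delta_n$ proved by Kundu, Dey and Biswas (2026), which concerns convergence in distribution.

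## 7 Numerical Illustration

We use the simulations reported by Kundu, Dey and Biswas (2026, Table 1), for which $m=\sigma=1$. Their choice $c=1$ is exactly the critical case $\kappa=1$. At $\Delta=0$ it has $\tau^2=1/4+4/\pi$. The standard deviations of $N_{1,n}/n$ compare as follows.

| $n$ | 25 | 50 | 75 | 100 | 200 | 400 |
|---|---|---|---|---|---|---|
| Reported simulation | 0.2382 | 0.2029 | 0.1832 | 0.1632 | 0.1122 | 0.0776 |
| Central limit value $\tau/\sqrt n$ | 0.2468 | 0.1745 | 0.1425 | 0.1234 | 0.0873 | 0.0617 |
| Corollary 5.3, $\sqrt{(\tau^2+1)/n}$ | 0.3177 | 0.2246 | 0.1834 | 0.1588 | 0.1123 | 0.0794 |

The new formula overshoots at the two smallest sample sizes. From $n=75$ onwards it is within 3% of the simulation, whereas the central limit value is too small by more than 20%. For $c=3$ we have $\kappa=9$ and no correction is predicted. At $n=400$ the reported value is then 0.0312, against $\tau/\sqrt n=0.0313$.

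Their three-treatment pregabalin example with $c=1$ has $\min_i\kappa_i=1/4$. By Theorem 4.1 and Corollary 5.2, the standard deviation of each allocation proportion is $n^{-1/8+o(1)}$. The reported value for the second treatment falls only from 0.1808 to 0.1079 as $n$ grows sixteenfold. Five initial patients per arm would give $\min_i\kappa_i>1$ and restore the order $n^{-1/2}$.

## 8 Concluding Remarks

Under a fixed randomized rule, the allocation counts depart from their limits through two asymptotically independent mechanisms. One is the usual Gaussian fluctuation. The other is the starvation of a single treatment after a poor initial sample. Together they give the whole lower tail of each count, the rate in the strong law and all absolute moments about the target.

The initial sample size $m$ appears in neither the strong law nor the central limit theorem, yet the tail exponent is proportional to it. For probit allocation with normal responses, the condition $m>r\max_i\sigma_i^2/(2c^2)$ secures the Gaussian behaviour of the $r$th moment, and this threshold cannot be lowered.

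Some cases are not covered. Assumption 2.2 excludes responses that are bounded below, and responses without exponential moments. For $k\ge3$ we have obtained all absolute moments of an individual count, but not its whole upper tail. Annealed rules would need a separate analysis.

## References

Agrawal, S. and Goyal, N. (2012). Analysis of Thompson sampling for the multi-armed bandit problem. *Proceedings of the 25th Conference on Learning Theory*.

Baldi Antognini, A., Frieri, R. and Zagoraiou, M. (2026). A general theory of nonparametric response-adaptive randomization. arXiv:2611.20965.

Bandyopadhyay, U. and Biswas, A. (2001). Adaptive designs for normal responses with prognostic factors. *Biometrika* 88, 409–419.

Cesa-Bianchi, N., Gentile, C., Lugosi, G. and Neu, G. (2017). Boltzmann exploration done right. *Advances in Neural Information Processing Systems* 30. arXiv:1705.10257.

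Coad, D. S. and Woodroofe, M. B. (1998). Approximate bias calculations for sequentially designed experiments. *Sequential Analysis* 17, 1–31.

Fan, L. and Glynn, P. W. (2021). The fragility of optimized bandit algorithms. arXiv:2109.13595.

Fan, X., Grama, I. and Liu, Q. (2013). Cramér large deviation expansions for martingales under Bernstein's condition. *Stochastic Processes and their Applications* 123, 3919–3942. arXiv:1210.2198.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley, New York.

Hu, F. and Zhang, L.-X. (2004). Asymptotic properties of doubly adaptive biased coin designs for multitreatment clinical trials. *Annals of Statistics* 32, 268–301.

Kundu, S., Dey, M. and Biswas, A. (2026). Randomized adaptive sequential allocation and the limits of bounded exposure to inferior treatments. arXiv:2611.02012.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Annals of Probability* 7, 745–789.

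Panda, S. and Agrawal, S. (2026). Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876.

Zhang, L.-X. (2026). Efficient doubly adaptive biased coin designs for multiple treatments. arXiv:2607.17176.
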